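# The Price of a Guarantee in POMDPs: Staircases and Slopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guaranteed payoff optimization (GPO) in partially observable Markov decision processes (POMDPs) maximizes the expected discounted payoff among policies whose every outcome is at least a threshold $t$. We ask how the optimal value depends on $t$. Is expected payoff lost only in jumps as the guarantee is tightened, or can it be lost gradually? For rational, observable rewards the answer depends on the arithmetic of the discount factor $\gamma=p/q$. Let $\alpha_\gamma=1-\log p/\log q$. We prove that the gradual part of the loss is $\alpha_\gamma$-Hölder and vanishes on every set of $\sigma$-finite $\alpha_\gamma$-dimensional Hausdorff measure. Conversely, every monotone, space-efficiently computable curve with a larger Hölder exponent is, up to an additive constant, exactly the trade-off curve of a finite POMDP. In particular, all trade-off curves are staircases if and only if $1/\gamma$ is an integer.

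## 1 Introduction

POMDPs with discounted payoff are a standard model for planning under uncertainty. A policy with high expected payoff may still have unacceptable outcomes. For this reason Chatterjee, Novotný, Pérez, Raskin and Žikelić [10] introduced the GPO problem, in which the expectation is maximized subject to a payoff of at least $t$ on every play.

A user of this framework has to choose $t$, and so needs to know what a stronger guarantee costs. This is recorded by the *trade-off curve*, which maps $t$ to the optimal expectation. The simulations in [10] suggest two kinds of behavior. On two benchmarks the curve has plateaus separated by sudden drops, while on the third it declines steadily.

Can a steady decline be real, or is it always a succession of small jumps? Mixing two policies does not interpolate between them, because a mixture has the worse of their guarantees. On the other hand, there are uncountably many policies, and jumps need not be isolated.

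Our contributions, for rational observable rewards and $\gamma=p/q$ in lowest terms, are as follows.

1. We bound the gradual loss in terms of $\alpha_\gamma=1-\log p/\log q$ (Theorem 1). If $p=1$, there is no gradual loss at all.
2. We prove a converse with the same critical exponent (Theorem 2). Every monotone curve that is $\alpha$-Hölder for some $\alpha>\alpha_\gamma$, and computable in small space, is realized by a finite POMDP. For every $p\ge2$ this includes straight lines and parabolas.
3. We deduce that $o(1/\varepsilon)$ policies always suffice to serve all thresholds with error $\varepsilon$ if and only if $p=1$ (Corollary 2).

For instance, the Cantor function is a trade-off curve for $\gamma=2/5$, but not for $\gamma=2/7$ or $\gamma=1/2$.

**Related Works.** Optimizing expectation under a worst-case constraint was studied by Bruyère et al. [9], and for discounted POMDPs in [10]. McMahan [16] gives approximation schemes for finite-horizon MDPs with almost-sure constraints. These works solve the problem for a given threshold. We know of no earlier theorem on the shape of the GPO curve.

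The closest result in spirit is that of Lehrer, Solan and Solan [14], who characterize the value of an MDP as a function of the discount factor. Pareto curves for several $\omega$-regular objectives in MDPs are polyhedral [12], and the values of memoryless POMDP policies form a semi-algebraic set [2].

Integrality of $1/\gamma$ is known to govern whether discounted sums can be tracked by finite automata [3, 6]. Bertrand et al. [4] recently used this to optimize discontinuous utilities in MDPs. The same authors [5] study atoms in the payoff distribution of a Markov chain. These results do not describe an optimal value as the threshold ranges over the reals.

Our construction uses several classical ideas: encoding strings as probabilities and comparing them by a squared difference [17, 18], finite-state checking of computations [11, 15], bisection of computations [19], and choosing digits by congruences in a rational base [1]. The new step is a scheme of claims and audits that makes one finite POMDP have a prescribed value at all real thresholds simultaneously.

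## 2 Preliminaries

**POMDPs.** We use the model of [10]. A POMDP $P=(S,\mathcal A,\delta,r,\mathcal Z,\mathcal O,\lambda)$ has finite sets of states, actions and observations, a transition function $\delta$, rewards $r(s,a)$, an observation function $\mathcal O:S\to\mathcal Z$, and an initial distribution $\lambda$.

Unless stated otherwise, rewards are rational and *observable*: $r(s,a)$ depends only on $\mathcal O(s)$ and $a$. All initial states have the same observation. The discount factor is $\gamma=p/q$, with coprime integers $0<p<q$. We put
$$\alpha_\gamma=1-\frac{\log p}{\log q},\qquad\text{so that}\qquad q^{-\alpha_\gamma}=\gamma .$$

**Policies and Values.** A history is a finite sequence of actions and observations, and a policy maps histories to distributions over actions. A play has payoff $\mathsf{Disc}=\sum_{i\ge0}\gamma^ir(s_i,a_i)$. Since rewards are observable, a history $h$ determines the payoff $\mathsf{Disc}(h)$ accumulated so far. For a policy $\sigma$, we write $\mathit{eVal}(\sigma)$ for the expected payoff and $\mathit{wVal}(\sigma)$ for the infimum of the payoffs of plays consistent with $\sigma$.

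**Future Values.** Let $B_h$ be the set of states that are possible after $h$. The future value $\mathit{fVal}(B)$ is the best worst-case value from such a set $B$. By [10, Proposition 2],
$$\mathit{fVal}(B)=\max_a\min_{B'}\big(r(B,a)+\gamma\,\mathit{fVal}(B')\big),\tag{1}$$
where $B'$ ranges over the nonempty sets obtained from $B$ by playing $a$ and receiving an observation.

Always playing a maximizing action guarantees $\mathit{fVal}(B)$. Future values are rational, since fixing optimal choices in (1) gives a nonsingular rational linear system. The largest feasible threshold is $t^*=\mathit{fVal}(\mathrm{Supp}(\lambda))$.

**Trade-off Curves.** The trade-off curve of $P$, denoted $\mathit{gVal}^P$ in [10], is
$$g(t)=\sup\{\mathit{eVal}(\sigma)\mid \mathit{wVal}(\sigma)\ge t\},\qquad t\le t^*.$$

**Lemma 1.** *The supremum is attained by a deterministic policy. The function $g$ is bounded, nonincreasing and left-continuous.*

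Hence there is a finite Borel measure $\mu$, concentrated on $(-\infty,t^*)$, with $\mu([t,t'))=g(t)-g(t')$. Its atoms are the jumps of $g$. We call its non-atomic part $\mu_c$ the *gradual loss*. The curve is a *staircase* if $\mu_c=0$, that is, if every decrease of $g$ is a sum of jumps.

**Example 1.** Take the mining robot of [10], where $\gamma=1/2$. The policy values listed in the appendix of that paper give $g(t)=45$ for $t\le0$, and $g(t)=37.5-12.5\cdot5^{-n}$ for $25\cdot2^{-n-1}<t\le25\cdot2^{-n}$, $n\geq 0$. This is a staircase with infinitely many steps.

**Example 2 (Hidden rewards give slopes).** Let $\gamma=1/2$, and take two indistinguishable absorbing states with initial probabilities $3/4$ and $1/4$. Action $a\in\{0,1\}$ earns $a/2$ in the first and $-a/2$ in the second. An action sequence yields payoffs $y$ and $-y$, and every $y\in[0,1]$ occurs. Thus $g(t)=-t/2$ on $[-1,0]$. The rewards here are not observable.

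**Main Question.** With observable rewards, when is $g$ a staircase, and what can its gradual loss be?

## 3 Limits on the Gradual Loss

**Rounding the Threshold.** Let $D$ be a common denominator of all rewards and future values, and let $G_n=\frac1{Dq^n}\mathbb Z$. Write $\lceil t\rceil_n$ for the least point of $G_n$ that is at least $t$. Since $t^*\in G_n$, rounding up preserves feasibility.

During the first $n$ steps, the thresholds $t$ and $\lceil t\rceil_n$ allow the same actions. Afterwards only a payoff of order $\gamma^n$ is at stake, and only on plays that end close to $t$.

**Lemma 2.** *There is a constant $C$ such that $g(t)-g(\lceil t\rceil_n)\le C\gamma^n$ for all $t\le t^*$ and $n\ge0$. Moreover, for each fixed $t$ this difference is $o(\gamma^n)$.*

The grid has spacing of order $q^{-n}$, and $\gamma^n=(q^{-n})^{\alpha_\gamma}$. This is the source of the exponent. We write $\mathcal H^\alpha$ for $\alpha$-dimensional Hausdorff measure.

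**Theorem 1.** *For every POMDP with rational observable rewards and discount factor $\gamma$:*

1. *There is $C'$ such that $\mu_c(J)\le C'|J|^{\alpha_\gamma}$ for every interval $J$.*
2. *$\mu_c(E)=0$ for every Borel set $E$ of $\sigma$-finite $\mathcal H^{\alpha_\gamma}$-measure.*

*In particular, if $1/\gamma$ is an integer, then $g$ is a staircase.*

The last statement follows by taking $E=\mathbb R$, since then $\alpha_\gamma=1$. By Example 2, it fails without observable rewards.

## 4 Computing with Hidden States

For the converse we need a finite POMDP that checks statements made by the policy. We build the tools in three steps.

**Register Processes.** A *register process* is a finite, fully observable MDP with rational transition probabilities, together with the following data. We call its states *control states*.

- Rational costs $c(u,a)\ge0$, with a zero-cost action in every control state $u$.
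- Registers $z\in[0,1]^k$, each initially $0$ or $1$. On a transition $(u,a,u')$, each register is replaced by a rational convex combination of $z_1,\dots,z_k,0,1$. The coefficients depend only on the register and the transition.
- Scores $\varphi_{u,a}(z)$, which are rational polynomials of degree at most two.
- A rational number $\theta\in(0,\gamma)$.

The *weighted score* of step $n\geq 0$ is $\theta^n\varphi_{u_n,a_n}(z^{(n)})$, where $z^{(n)}$ is the current register vector. For a budget $b\ge0$, let $V(b)$ be the supremum of the expected total weighted score over deterministic policies that satisfy $\sum_n\gamma^nc(u_n,a_n)\le b$ on every play. The available actions may depend on the control state; an unavailable action acts as a fixed available one.

**Lemma 3.** *For every register process and rational $b_0\ge0$ there are a constant $A$ and a POMDP, with rational data, observable rewards and discount factor $\gamma$, such that $t^*=0$ and $g(-x)=A+V(b_0+x)$ for all $x\ge0$.*

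Each register is stored as the probability that a hidden bit equals one. Two independent copies of the bits provide the quadratic terms.

**Checkers.** A *checker* is a deterministic finite automaton with finitely many string variables, initially empty. Each transition executes a fixed finite list of instructions. An instruction appends a symbol to a variable, clears a variable, or copies one variable to another.

The checker also has a fixed list of *tests*, each asserting that two variables are equal. It accepts if it ends in an accepting state and all tests hold.

**Lemma 4.** *For every checker and $\kappa\in(0,1)$ there are registers, with convex updates determined by the checker's transitions, and a rational quadratic polynomial $\Pi$ in them, with the following property. After any $n$ input letters, $\Pi=0$ if all tests hold, and $\Pi\ge\kappa^n$ otherwise.*

We can take $\kappa$ arbitrarily close to $1$, which is what makes our exponent sharp.

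**Dialogues.** A *dialogue* about a word $w$ is a word $\tau$ built from left to right. A prover repeatedly writes a letter, requests a *coin*, or stops. On a request, one of two special letters is appended. The checker then reads $w\#\tau$.

**Lemma 5.** *Let $L$ be decidable in deterministic work space $O(\sqrt n)$. There is a checker such that, for every word $w$ of length $n\ge1$:*

1. *If $w\in L$, the prover can ensure, whatever the coins, that the dialogue has $O(n)$ letters and $O(\sqrt n)$ coins and is accepted.*
2. *If $w\notin L$, there is a rule for choosing each coin from the preceding dialogue such that no dialogue following the rule is accepted.*

## 5 Realizing Trade-off Curves

Call $F:[0,1]\to\mathbb R$ *space-efficient* if it can be evaluated as follows in deterministic work space $O(\sqrt k)$. Given $y\in[0,1]$ with $k$ binary places, output a number with $k$ binary places within $2^{-k}$ of $F(y)$.

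Iterated addition, iterated multiplication and division of binary integers are computable in logarithmic space [8, 13]. Hence polynomials with rational coefficients are space-efficient. So is the Cantor function, whose first $k$ binary digits are read off from the first $k$ ternary digits of its argument.

**Theorem 2.** *Let $F:[0,1]\to\mathbb R$ be nondecreasing, space-efficient and $\alpha$-Hölder for some $\alpha\in(\alpha_\gamma,1]$, with $F(0)=0$. There are a constant $A$ and a finite POMDP, with rational data, observable rewards and discount factor $\gamma$, such that $t^*=0$ and*
$$g(t)=A+F(\min\{-t,1\})\qquad\text{for all }t\le0 .$$

Extend $F$ to $\mathbb R$ by the constant values $F(0)$ and $F(1)$. By Lemma 3, it suffices to construct a register process with $V(pq+x)=F(x)$ for all $x\ge0$.

**Overview of the Construction.** The policy knows $x$, but the process does not. The policy announces a number digit by digit and is paid for each digit. After every digit it may be audited, at random.

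In an audit, the policy must spend enough to show that $F(x)$ is at least the number announced so far. It then proves the relevant inequality to a checker. Different audits lie on different plays, so each can use the whole remaining budget. A deposit, returned only on timely success, makes false claims and stalling unprofitable.

**Spending Precisely.** Put $I=[pq,pq+q)$ and $\mathcal C=\{0,1,\dots,pq+q\}$.

**Lemma 6.** *Let $z\in I$.*

1. *There is $c\in\mathcal C$ with $(z-c)/\gamma\in I$.*
2. *If $z\in q^{-\ell}\mathbb Z$ for an integer $\ell\geq 0$, then $z=\sum_{j=0}^{\ell}c_j\gamma^j$ for some $c_0,\dots,c_\ell\in\mathcal C$.*

Thus $\ell+1$ steps certify the budget to precision $q^{-\ell}$, and hence $F(x)$ to precision $O(q^{-\alpha\ell})$. The penalties available at that time have order about $\gamma^\ell$. They are exponentially larger exactly when $\alpha>\alpha_\gamma$.

**Parameters.** Let $\Lambda\ge1$ be an integer Hölder constant of $F$, so that $0\le F\le\Lambda$. Choose rationals $\eta,\theta$ with
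$$q^{-\alpha}<\eta<\theta<\gamma .$$
Since $q^\alpha\eta>1$, for a large enough integer $K$ there is a power of two $Q$ such that
$$4\eta^{-(K+2)}\le Q\le q^{\alpha K}.\tag{2}$$
Digits range over $\{0,\dots,\bar d\}$, where $\bar d=(\Lambda+2)Q$.

**Justified Claims.** A *record* is a word
$$w=(c_0,d_0)\cdots(c_m,d_m)\,c_{m+1}\cdots c_n$$
with costs $c_j\in\mathcal C$ and digits $d_j$. Put
$$y(w)=\sum_{j\le n}c_j\gamma^j-pq,\qquad v(w)=\sum_{j\le m}d_jQ^{-j}.$$

**Lemma 7.** *There is a language $L$ of records, decidable in work space $O(\sqrt{|w|})$, such that:*

1. *If $w\in L$, then $v(w)\le F(y(w))$.*
2. *If $v(w)=0$ or $v(w)\le F(y(w))-Q^{-m}$, then $w\in L$.*

Take the checker of Lemma 5 for $L$. In one *talk step*, the prover writes a possibly empty block of at most $J$ letters and may then request one coin.

For records in $L$ of length $(K+1)m+2$, the prover needs at most $C_1(m+1)$ letters and $C_1\sqrt{m+1}$ coins, for some integer $C_1$. With $J=2C_1$, these fit into $(m+1)/2+C_1\sqrt{m+1}+1$ talk steps. Fix an integer $m_0$ such that this number is at most $m+m_0$ for all $m\ge0$.

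**The Process.** The process starts in the *main phase*. At main step $m=0,1,\dots$, the policy chooses a cost $c_m\in\mathcal C$ and a digit $d_m$. With probability $1/2$ the main phase continues. Otherwise *audit $m$* begins, at step $m+1$.

An audit has three kinds of actions: paying a cost in $\mathcal C$, making a talk step, and stopping. Coins are fair and visible. Talking and stopping cost nothing. Stopping leads to a sink with zero cost and score.

Audit $m$ *succeeds* if both of the following hold:

- It consists of exactly $Km+1$ payments, then exactly $m+m_0$ talk steps, and then a stop.
- The checker for $L$ accepts the resulting record and dialogue.

A successful audit $m$ therefore stops at step
$$N_m=(K+2)m+m_0+2 .$$

Success is decided by a checker that reads one letter per step before the stop, namely the action and the coin, if any. It simulates the checker for $L$, checks the order of the actions in its finite control, and verifies the two counts by comparing unary strings.

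Apply Lemma 4 to this checker with $\kappa=\eta/\theta$, obtaining registers and a polynomial $\Pi$. The control state stores the phase, whether an audit has just begun, the last coin, and the state of this checker's automaton.

**Scores.** The weighted score of a step is the sum of the applicable entries below.

| Event | Weighted score |
|---|---|
| Main step $m$ | $d_m(2/Q)^m$ |
| First step of audit $m$ (deposit) | $-\Theta\eta^{N_m}$ |
| Stop at step $n$ in an accepting automaton state (refund) | $\Theta(\eta^n-\theta^n\Pi)$ |

Here $\Theta=\bar d\,2^{m_0+1}\eta^{-m_0-2}$. By (2),
$$2^{-(m+1)}\cdot2^{-(m+m_0)}\cdot\Theta\eta^{N_m}=\bar d\,\big(\eta^{K+2}/4\big)^m\ \ge\ \bar d\,Q^{-m}.\tag{3}$$

These scores have the required form. For rational $0<\rho\le\theta$, take a register that starts at $1$ and is multiplied by $\rho/\theta$ in each step. It provides the weighted score $\rho^n$ at step $n$. The table uses rational multiples of these scores for $\rho=2/Q$, $\rho=\eta^{K+2}$ and $\rho=\eta$.

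**Proposition 1.** *This register process satisfies $V(pq+x)=F(x)$ for all $x\ge0$.*

Proposition 1 and Lemma 3 prove Theorem 2.

**Consequences.** Combining the two theorems gives exact criteria.

**Corollary 1.** *Fix a rational $\gamma\in(0,1)$.*

1. *All trade-off curves of POMDPs with rational observable rewards are staircases if and only if $1/\gamma$ is an integer.*
2. *The Cantor function can be realized as in Theorem 2 if and only if $\alpha_\gamma<\log2/\log3$.*

Say that $\sigma$ *serves* $t$ if $\mathit{wVal}(\sigma)\ge t$ and $\mathit{eVal}(\sigma)\ge g(t)-\varepsilon$. This is the solution concept of [10]. Let $n_P(\varepsilon)$ be the least number of policies that together serve all $t\le t^*$.

**Corollary 2.** *If $1/\gamma$ is an integer, then $n_P(\varepsilon)=o(1/\varepsilon)$ as $\varepsilon\to0$, for every $P$. For every other rational $\gamma\in(0,1)$, some $P$ has $n_P(\varepsilon)\ge1/\varepsilon$ for all $\varepsilon>0$.*

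## 6 Discussion

We have determined for which rational discount factors a guarantee can cost expected payoff gradually, and the critical regularity of that loss. For $\gamma=1/2$ the curve is a staircase, so the marginal price of the guarantee is zero at almost every threshold. For $\gamma=0.95$ we have $\alpha_\gamma<0.02$, and a planner can assume very little about the curve beyond monotonicity. The POMDPs we construct are large, and we make no claim about the curves of particular benchmarks.

# Technical Appendix

## A Formal Proofs of Lemmas 1 and 2 and Theorem 1

Put $M=\max|r|/(1-\gamma)$.

**Proof of Lemma 1.** Given a randomized policy, sample in advance an action for every history. This yields a random deterministic policy with the same expected value on average. Almost surely it uses only actions in the support of the original policy, so its worst-case value is no smaller. Hence deterministic policies suffice.

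Deterministic policies form a compact metrizable space in the product topology. If two of them agree for $n$ steps, their expected values and their worst-case values each differ by at most $2M\gamma^n$. Both values are therefore continuous, and the supremum is attained.

Boundedness and monotonicity are clear. If $t_j\uparrow t$, a limit point of optimal policies for the $t_j$ is feasible for $t$ and has expected value $\lim_j g(t_j)$. This gives left-continuity. ∎

**Proof of Lemma 2.** Fix a deterministic optimal policy $\sigma$ for $t$. Put $t'=\lceil t\rceil_n$, so that $t'-t<\gamma^n$.

For a history $h$ of length $n$ consistent with $\sigma$, let
$$W(h)=\mathsf{Disc}(h)+\gamma^n\mathit{fVal}(B_h).$$
Since $\sigma$ guarantees $t$, we have $W(h)\ge t$. Since $W(h)\in G_n$, it follows that $W(h)\ge t'$.

Call $h$ *tight* if $\mathsf{Disc}(h)-M\gamma^n<t'$. Let $\sigma'$ follow $\sigma$, except that after a tight history of length $n$ it plays to guarantee $W(h)$. Every play through a non-tight history has payoff at least $t'$. Thus $\mathit{wVal}(\sigma')\ge t'$.

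Put $C=2M+1$. On plays through tight histories, $\sigma$ earns a payoff in $[t,t+C\gamma^n)$, while $\sigma'$ earns at least $t$. Elsewhere the policies agree. Therefore
$$g(t)-g(t')\le\mathbb E^\sigma\big[(\mathsf{Disc}-t)\mathbf 1_{\text{tight}}\big]\le C\gamma^n\;\mathbb P^\sigma\big(t<\mathsf{Disc}<t+C\gamma^n\big).$$
The policy $\sigma$ does not depend on $n$, and the events on the right decrease to the empty set. Both claims follow. ∎

**Proof of Theorem 1.** Write $\alpha=\alpha_\gamma$. An *$n$-cell* is an interval $(u,u']$ between consecutive points of $G_n$. Each cell either lies in $(-\infty,t^*]$ or has $\mu$-measure zero. For $t$ in a cell of the first kind,
$$\mu_c([t,u'])\le g(t)-g(\lceil t\rceil_n).\tag{4}$$

Given an interval $J$ with $0<|J|\le1/D$, choose $n$ with $q^{-n-1}<D|J|\le q^{-n}$. Then
$$J\text{ meets at most two }n\text{-cells},\qquad\text{and}\qquad\gamma^n\le(Dq|J|)^\alpha.\tag{5}$$

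*Part 1.* Letting $t\downarrow u$ in (4), Lemma 2 shows that each $n$-cell has $\mu_c$-measure at most $C\gamma^n$. By (5), $\mu_c(J)\le2C(Dq)^\alpha|J|^\alpha$. Longer intervals are handled by increasing the constant, since $\mu$ is finite.

*Part 2.* We may assume $\mathcal H^\alpha(E)<\infty$. Fix $\varepsilon>0$ and define the Borel sets
$$E_k=\{t\le t^*\mid g(t)-g(\lceil t\rceil_n)\le\varepsilon\gamma^n\text{ for all }n\ge k\}.$$
By Lemma 2, they increase to $(-\infty,t^*]$.

Let $U$ be an $n$-cell with $n\ge k$. Apply (4) to points of $E_k\cap U$ tending to the infimum of that set. This gives $\mu_c(E_k\cap U)\le\varepsilon\gamma^n$. By (5), every sufficiently short interval $J$ satisfies
$$\mu_c(E_k\cap J)\le2\varepsilon(Dq)^\alpha|J|^\alpha.$$
Summing over covers of $E$ by short intervals yields
$$\mu_c(E_k\cap E)\le2\varepsilon(Dq)^\alpha\,\mathcal H^\alpha(E).$$
Let $k\to\infty$, and then $\varepsilon\to0$. ∎

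## B Formal Proofs of Lemmas 3–5

**Proof of Lemma 3.** We first build a POMDP $P_0$. Its states are the triples $(u,\xi,\xi')$ with $\xi,\xi'\in\{0,1\}^k$, together with two visible states *bonus* and *end*. In a triple only $u$ is observed. Initially $u$ is the initial control state, and both bit vectors equal the initial register vector.

Obtain $\hat\varphi_{u,a}(\xi,\xi')$ from $\varphi_{u,a}$ by replacing each quadratic monomial $z_iz_j$ by $\xi_i\xi'_j$, and each linear monomial $z_i$ by $\xi_i$. Put
$$\psi=2\hat\varphi_{u,a}(\xi,\xi')+c(u,a),$$
and choose a rational $H>2\max|\psi|$.

In $(u,\xi,\xi')$, action $a$ has the observable reward $-c(u,a)$. The next state is chosen as follows.

- With probability $\theta/\gamma$ the play *continues*, and $u'$ is drawn as in the register process. Each new bit of $\xi$ is copied from one of $\xi_1,\dots,\xi_k,0,1$, chosen with the probabilities in the corresponding convex combination. The vector $\xi'$ is updated in the same way, independently.
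- Otherwise the play *exits*. It moves to *bonus* with conditional probability $1/2+\psi/H$, and to *end* with the remaining probability.

The state *bonus* has reward $H/(\gamma-\theta)$ and leads to *end*, which is absorbing with reward zero.

Deterministic policies of $P_0$ correspond to those of the register process, since choices after an exit are irrelevant. The worst-case value in $P_0$ is minus the supremum of the discounted costs. Indeed, a play that never exits has payoff equal to minus its cost. A play that exits does at least as well as a non-exiting extension of the same prefix, because costs and the bonus are nonnegative.

The probability of continuing and the distribution of $u'$ do not depend on the hidden bits. Hence, given a history of length $n$ with no exit, $\xi$ and $\xi'$ are independent, and by induction both have mean $z^{(n)}$. The conditional mean of $\hat\varphi$ is thus $\varphi(z^{(n)})$.

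At a step in a triple, the immediate reward plus the expected discounted bonus is
$$-c+\gamma\Big(1-\frac\theta\gamma\Big)\Big(\frac12+\frac\psi H\Big)\frac H{\gamma-\theta}=\frac H2+2\hat\varphi .$$
The play is still in a triple at step $n$ with probability $(\theta/\gamma)^n$, independently of the evolution of the register process. So the curve of $P_0$ is
$$g_0(-b)=\frac H{2(1-\theta)}+2V(b)\qquad(b\ge0).$$

Finally, replace every reward $r$ of $P_0$ by $(r+(1-\gamma)b_0)/\gamma$, and add a new visible initial state with reward zero. From it, move with probability $1/2$ to $P_0$, and otherwise to a new visible absorbing state with reward zero.

The payoff on the first branch is $b_0$ plus the original payoff in $P_0$, and on the second it is zero. Therefore $t^*=0$ and $g(-x)=\frac12\big(b_0+g_0(-b_0-x)\big)$, which has the required form. ∎

**Proof of Lemma 4.** Number the string symbols $1,\dots,\beta-1$. For an integer $k$ chosen below, represent each string by $k$ registers. The empty string is the zero vector, and appending symbol $i$ acts by
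$$(z_1,\dots,z_k)\mapsto\Big(z_2,\dots,z_k,\frac{z_1+i}{\beta}\Big).$$
This is a convex update. So are clearing, copying, and compositions of these operations.

All coordinates stay in $[0,1)$. For a nonempty string, $\lfloor\beta z_k\rfloor\ge1$ is its last symbol, and the previous vector can then be recovered. Hence distinct strings have distinct vectors.

Suppose each transition executes at most $e$ appends. After $n$ letters, all strings have length at most $en$. All coordinates are therefore integer multiples of $\beta^{-\lceil en/k\rceil}$.

Let $\Pi$ be $\beta^2$ times the sum, over all tests, of the squared Euclidean distance between the two vectors. It vanishes if all tests hold. Otherwise
$$\Pi\ge\beta^{2-2\lceil en/k\rceil}\ge\beta^{-2en/k}.$$
Choose $k$ so that $\beta^{-2e/k}\ge\kappa$. ∎

**Proof of Lemma 5.** We implement the bisection game of [19, 7] using string equalities.

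*Configurations.* Fix a machine for $L$ with a read-only input and one work tape. Input positions start at $0$, and positions beyond $w$ hold blanks. A configuration is encoded by the work tape, with the state marked at the head, followed by the address of the input head. The address is in binary, least significant bit first, without trailing zeros. Such encodings form a regular language.

Let $\mathrm{next}_s(X)$ be the successor of configuration $X$ when the scanned input symbol is $s$. Halting configurations are their own successors, and a head that would leave the left end of a tape stays in place.

Given $s$, a checker can append $\mathrm{next}_s(X)$ to a variable while reading $X$ followed by a separator. The change to the work tape is local, and incrementing or decrementing the address needs only a carry and bounded delay.

*The protocol.* The checker stores $w$ and sets a variable $\mathit{Lo}$ to the initial configuration. The prover writes an accepting configuration, which is stored in $\mathit{Hi}$.

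Any number of rounds follow. In each, the prover writes a configuration $\mathit{Mid}$ and requests a coin. Depending on the coin, $\mathit{Mid}$ is copied to $\mathit{Lo}$ or to $\mathit{Hi}$.

The prover finishes by writing
$$s\;X\;\#\,e_0w_0\;\#\cdots\#\,e_{k-1}w_{k-1}\;\#\,w_k\,\#,$$
where $s$ is an input symbol or a blank, $X$ is a configuration, the $e_j$ are bits, and the $w_j$ are words over the input alphabet. Distinct markers separate the parts of the dialogue, and the bits are distinct from the input letters.

The finite control checks this format. It also checks that $s$ is the first letter of $w_k$, or a blank if $w_k$ is empty. Let $\mathrm{half}_e(v)$ be the subsequence of $v$ in positions congruent to $e$ modulo $2$. The tests are
$$X=\mathit{Lo},\qquad \mathrm{next}_s(X)=\mathit{Hi},\qquad e_0\cdots e_{k-1}=\text{the address in }X,$$
$$w_0\#w_1\#\cdots\#w_k=w\#\mathrm{half}_{e_0}(w_0)\#\cdots\#\mathrm{half}_{e_{k-1}}(w_{k-1}).$$
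Both sides of each test can be built in variables during one pass.

By induction, the last test forces $w_j$ to list the letters of $w$ in positions congruent to $\sum_{i<j}e_i2^i$ modulo $2^j$. Thus $s$ is the true input symbol scanned in $X$. Acceptance therefore implies that the final $\mathit{Hi}$ is the successor of the final $\mathit{Lo}$ on input $w$.

*Part 1.* The accepting run has length $2^{O(\sqrt n)}$, and its configurations have length $O(\sqrt n)$. Pad the number of steps to a power of two. The prover always writes the true midpoint of the current segment. After $O(\sqrt n)$ rounds and $O(n)$ letters, the segment is a single step. The last part also has length $O(n)$, because $k=O(1+\log n)$ and $|w_j|\le\lceil n/2^j\rceil$.

*Part 2.* Initially $\mathit{Hi}$ is not reachable from $\mathit{Lo}$ on input $w$. If $\mathit{Mid}$ is reachable from $\mathit{Lo}$, choose the coin that replaces $\mathit{Lo}$. Otherwise choose the coin that replaces $\mathit{Hi}$. Non-reachability is preserved, so the checker cannot accept. Malformed dialogues are rejected whatever the coins. ∎

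## C Formal Proofs of Lemmas 6 and 7 and Proposition 1

**Proof of Lemma 6.** The condition $(z-c)/\gamma\in I$ means $z-c\in[p^2,p^2+p)$. Exactly $p$ consecutive integers $c$ satisfy it. They all lie in $\mathcal C$, because $p^2+p\le pq\le z<pq+q$. This proves part 1.

For part 2 we use induction on $\ell$. If $\ell=0$, take $c_0=z$. Otherwise, since $q$ is invertible modulo $p$, one of these $p$ integers makes $q^\ell(z-c)$ divisible by $p$. Take it as $c_0$. Then $(z-c_0)/\gamma\in I\cap q^{-(\ell-1)}\mathbb Z$, and the induction hypothesis applies. ∎

**Proof of Lemma 7.** Choose an integer $k_0$ such that $k=k_0(m+1)$ satisfies $\Lambda2^{-\alpha k}+2^{-k}\le Q^{-m}/2$ for all $m\ge0$.

Given a record, clip $y(w)$ to $[0,1]$, truncate it to $k$ binary places, and run the machine for $F$. Its output $\hat F$ satisfies $|\hat F-F(y(w))|\le Q^{-m}/2$. Put $w$ in $L$ if and only if
$$v(w)=0\qquad\text{or}\qquad v(w)\le\hat F-Q^{-m}/2 .$$
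Both stated properties follow, using $F\ge0$.

We have $y(w)+pq=q^{-n}\sum_jc_jp^jq^{n-j}$. So the truncated value, as well as $v(w)$, is computable in logarithmic space by [8, 13]. The machine for $F$ uses space $O(\sqrt k)=O(\sqrt{|w|})$. We compose these computations by recomputing each intermediate bit when it is needed, which keeps the total space within $O(\sqrt{|w|})$. ∎

**Proof of Proposition 1.** We first determine the net score of an audit.

- If audit $m$ succeeds, it stops at step $N_m$ with $\Pi=0$. The refund equals the deposit, so the net score is $0$.
- If it does not succeed, either there is no refund, or it stops at some step $n$ with a failed test. In the latter case $\Pi\ge(\eta/\theta)^n$, so the refund is nonpositive. The net score is at most $-\Theta\eta^{N_m}$. This includes audits that never stop.

A deterministic policy determines a single sequence $(c_m,d_m)_{m\ge0}$ for the main phase. Main step $m$ is reached with probability $2^{-m}$, and audit $m$ with probability $2^{-(m+1)}$. The expected total score is therefore
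$$\sum_{m\ge0}\Big(d_mQ^{-m}+2^{-(m+1)}Y_m\Big),\tag{6}$$
where $Y_m\le0$ is the conditional expected net score of audit $m$. The regrouping is valid because weighted scores at step $n$ are $O(\theta^n)$.

*Upper bound.* Take a policy respecting the budget $pq+x$, and put $v_m=\sum_{j\le m}d_jQ^{-j}$. Suppose $v_m>F(x)$. We claim that audit $m$ fails with conditional probability at least $2^{-(m+m_0)}$.

No randomness occurs during the initial payments of an audit. If the policy does not make exactly $Km+1$ of them, the audit surely fails. Otherwise they complete a fixed record $w$. Costs are nonnegative, so the budget gives $y(w)\le x$. Hence
$$v(w)=v_m>F(x)\ge F(y(w)),$$
and $w\notin L$ by Lemma 7.

With probability at least $2^{-(m+m_0)}$, the first $m+m_0$ coins (or all of them, if there are fewer) follow the rule of Lemma 5. A successful audit uses at most $m+m_0$ coins, so on this event the audit fails. This proves the claim.

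By (3), every term of (6) with $v_m>F(x)$ is now nonpositive. The other indices form an initial segment, since $(v_m)$ is nondecreasing. Their terms sum to at most
$$\sum_{m:\,v_m\le F(x)}d_mQ^{-m}\le F(x).$$
Thus $V(pq+x)\le F(x)$.

*Lower bound.* It suffices to treat $x\in[0,1]$, because $V$ is nondecreasing and $F$ is constant beyond $1$. Define
$$v_m=Q^{-m}\max\big\{0,\ \lfloor Q^mF(x)\rfloor-\Lambda-1\big\}.$$
Then $v_0=0$. The sequence is nondecreasing, because $\lfloor Q^mF(x)\rfloor\ge Q\lfloor Q^{m-1}F(x)\rfloor$. Moreover,
$$F(x)-(\Lambda+2)Q^{-m}\le v_m\le F(x).$$
Hence $d_0=0$ and $d_m=Q^m(v_m-v_{m-1})$, for $m\geq1$, are integers in $\{0,\dots,\bar d\}$, and $\sum_md_mQ^{-m}=F(x)$. The policy announces these digits.

For the costs, start with $R_0=pq+x\in I$. By part 1 of Lemma 6, choose $c_m$ so that $R_{m+1}=(R_m-c_m)/\gamma\in I$. After main step $m$, the unspent budget is $\gamma^{m+1}R_{m+1}>0$. In particular, the play that is never audited respects the budget.

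In audit $m$, round $R_{m+1}$ down to a multiple of $q^{-Km}$. The result is still in $I$, because the left endpoint of $I$ is an integer. Pay this amount in $Km+1$ steps, using part 2 of Lemma 6. The resulting record satisfies
$$x-q^{-Km}\le y(w)\le x,$$
so the budget is respected. By the Hölder condition and (2),
$$F(y(w))\ge F(x)-\Lambda q^{-\alpha Km}\ge F(x)-\Lambda Q^{-m}.$$
Consequently, either $v_m=0$ or
$$v_m\le F(x)-(\Lambda+1)Q^{-m}\le F(y(w))-Q^{-m}.$$
By Lemma 7, $w\in L$.

The policy now follows the prover of Lemma 5, pads with empty blocks to exactly $m+m_0$ talk steps, and stops. Every audit succeeds, whatever the coins. Thus all $Y_m$ vanish, and (6) equals $F(x)$. ∎

## D Formal Proofs of Corollaries 1 and 2

**Proof of Corollary 1.** If $p=1$, Theorem 1 applies. If $p\ge2$, then $\alpha_\gamma<1$, and Theorem 2 applies to $F(x)=x$. This proves part 1.

For part 2, let $s=\log2/\log3$. The Cantor function is $s$-Hölder and space-efficient, so Theorem 2 applies when $\alpha_\gamma<s$.

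The loss measure of the corresponding curve is non-atomic, has mass one, and is carried by a reflected Cantor set. That set has finite $\mathcal H^{s'}$-measure for every $s'\ge s$. Theorem 1 therefore excludes the curve when $\alpha_\gamma\ge s$. ∎

**Proof of Corollary 2.** For each interval $[j\varepsilon,(j+1)\varepsilon)$, $j\in\mathbb Z$, that meets the range of $g$, let $t_j$ be the largest $t\le t^*$ with $g(t)\ge j\varepsilon$. It exists by left-continuity. An optimal policy for $t_j$ serves every $t$ whose value lies in that interval. Hence $\varepsilon\,n_P(\varepsilon)$ is at most the Lebesgue measure of the $\varepsilon$-neighborhood of the range.

The range lies in a compact interval of length $\mu(\mathbb R)$. It avoids the disjoint open intervals skipped by the jumps. For a staircase these have total length $\mu(\mathbb R)$, so the closure of the range is a compact null set. The measure of its $\varepsilon$-neighborhood tends to zero, which proves the first claim.

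For the second, use Theorem 2 to obtain $g(t)=A-t$ on $[-1,0]$. If $\sigma$ serves two thresholds $t<t'$ in this interval, then
$$g(t)-\varepsilon\le\mathit{eVal}(\sigma)\le g(t'),$$
so $t'-t\le\varepsilon$. At least $1/\varepsilon$ policies are needed. ∎

## E Open Theoretical Problems

Theorem 1 covers fully observable MDPs, but the proof of Theorem 2 relies on hidden states. We do not know whether a finite MDP can have a nonzero gradual loss when $1/\gamma$ is not an integer.

Some restriction on $F$ beyond regularity is unavoidable in Theorem 2, since there are only countably many POMDPs with rational data. We do not know the weakest computability assumption that suffices. At the critical exponent $\alpha=\alpha_\gamma$, Theorem 1 gives a necessary condition stronger than Hölder continuity, and we leave open exactly which curves occur there.
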